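# Derivatives of the regularized central path of semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [A. Lin, *Adv. Model. Optim.* 9(1), 2007], a regularized central path with an arbitrary exponent $p\in(0,1)$ was used to project a point onto the optimal solution set of a semidefinite program. We determine for which $p$ this convergence is guaranteed to extend to derivatives with respect to the point. For a strictly complementary program, on the open dense set where the ranks of the projection are locally constant, the derivatives up to order $k\ge1$ converge locally uniformly whenever $p>(k+3)/(k+5)$. One strictly feasible program of order four shows that this threshold and our rate of convergence are sharp for every $k$. A program of order five shows that, without strict complementarity, every $p$ can fail.

**Keywords:** semidefinite program, projection, regularized central path, sensitivity analysis, strict complementarity

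## 1 Introduction

We write $S^n$ for the real symmetric matrices of order $n$, and $X\succeq0$ (or $X\succ0$) when $X\in S^n$ is positive semidefinite (or definite). All spaces carry the trace inner product and its norm. We consider the semidefinite program (SDP)

$$
\begin{array}{lll}
\text{Primal:}&\text{minimize }\langle C,X\rangle&\text{subject to }\mathcal A(X)=b,\ X\succeq0,\\
\text{Dual:}&\text{maximize }\langle b,y\rangle&\text{subject to }C-\mathcal A^*(y)\succeq0,
\end{array}\tag{1}
$$

where $\mathcal A:S^n\to R^m$ is linear. We always assume that the solution sets $S_p$ and $S_d$ are nonempty and that there is no duality gap. For a point $a=(Q,q)\in S^n\times R^m$, called the *anchor*, let $\Pi(a)=(X_Q,y_q)$ be its projection onto $\mathcal Z=S_p\times S_d$, and let $S_q=C-\mathcal A^*(y_q)$.

A path leading to the least-2-norm solution of a linear program was studied in [Zhao and Li, 2002]. It was carried over to SDP and to arbitrary anchors in [Lin, 2007]. Fix $p\in(0,1)$, and for $0<\mu\le1$ put

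$$\varepsilon=\mu^p,\qquad t=\mu/\varepsilon .$$

The path $z_\mu(a)=(X,y)$ is defined by

$$
XS=\mu I,\qquad S=C-\mathcal A^*(y)+\varepsilon(X-Q),\qquad \mathcal A(X)+\varepsilon(y-q)=b,\qquad X\succ0. \tag{2}
$$

Lin's analysis gives $z_\mu(a)\to\Pi(a)$ for every $p$. Some of our results allow any *schedule*, meaning any choice $\varepsilon=\varepsilon(\mu)>0$ with $\varepsilon\to0$ and $t\to0$ as $\mu\to0$.

The path also offers an estimate of the sensitivity of the projection. The derivative of $z_\mu$ in a direction $(\dot Q,\dot q)$ solves the Newton system (4) of [Lin, 2007] at the path point, with right-hand side $(0,-\varepsilon\dot Q,\varepsilon\dot q)$. Our purpose is to find out when this estimate, and its higher-order versions, are correct in the limit. Throughout, $D^k$ denotes the $k$-th derivative with respect to $a$, and all statements concern the exact path.

Sensitivity estimates from barrier and penalty paths go back to [Fiacco, 1976], where the solution is isolated and the multipliers are unique. Convergence of the Jacobians of a smoothing is central to smoothing Newton methods [Chen, Qi and Sun, 1998]. Derivatives of conic programs with unique solutions are computed in [Agrawal et al., 2019]. Here neither the primal nor the dual solution need be unique.

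General results on definable families give convergence of first derivatives almost everywhere [Schechtman, 2024], but they do not locate the exceptional set. Under strict complementarity, the ordinary central path satisfies sharp block estimates [Luo, Sturm and Zhang, 1998] and is analytic at $\mu=0$ [Halická, 2002]. We borrow from these two papers the idea of rescaling the vanishing blocks. We know of no earlier condition on $p$ for the convergence of $D^kz_\mu$.

We need two notions. The SDP is *strictly complementary* if $X+C-\mathcal A^*(y)\succ0$ for some $(X,y)\in\mathcal Z$. An anchor is *regular* if $\operatorname{rank}X_Q+\operatorname{rank}S_q$ is constant in a neighborhood of it. This function is bounded, integer valued and lower semicontinuous, so the set $\mathcal R$ of regular anchors is open and dense. We prove the following.

- For a strictly complementary SDP, $\Pi$ is real analytic on $\mathcal R$. If $p>2/3$, $k\ge0$ and $K\subset\mathcal R$ is compact, then
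$$
\max_{K}\|D^k(z_\mu-\Pi)\|=O\big(\mu^{1-p}+\mu^{((k+5)p-k-3)/2}\big). \tag{3}
$$
Neither strict feasibility nor nondegeneracy is assumed. So for $k\ge1$ the derivatives up to order $k$ converge when
$$p>p_k:=\frac{k+3}{k+5}.$$
Moreover, $\mathcal R$ is the largest open set on which this holds for all $k$.

- For one strictly feasible and strictly complementary SDP of order four, the order in (3) is attained, and $C^k$ convergence near a regular anchor fails whenever $p\le p_k$. Thus no exponent serves all $k$. A first derivative whose true value is $1/2$ has limit $0$ along the path for $p<2/3$, and limit $(3-\sqrt5)/2$ for $p=2/3$.

- For one strictly feasible SDP of order five without strict complementarity, a first derivative at a regular anchor fails to converge to its true value under every schedule.

Section 2 introduces an auxiliary path inside $\mathcal Z$. Section 3 compares it with (2) and proves (3). Section 4 contains the two examples.

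## 2 An auxiliary path

Eliminating $S$ turns (2) into

$$
F(X,y):=\Big(X+\varepsilon^{-1}(C-\mathcal A^*(y))-tX^{-1},\ \ y+\varepsilon^{-1}(\mathcal A(X)-b)\Big)=a. \tag{4}
$$

Eliminating $y$ as well gives the optimality condition for minimizing

$$
\tfrac12\|X-Q\|^2+\varepsilon^{-1}\langle C,X\rangle+\tfrac12\|q-\varepsilon^{-1}(\mathcal A(X)-b)\|^2-t\log\det X. \tag{5}
$$

We first record the basic properties of the path. The convergence argument is Lin's.

**Lemma 2.1** *The map $z_\mu$ is well defined and real analytic, and $\partial X/\partial Q$ is self-adjoint. For every schedule, $z_\mu\to\Pi$ uniformly on compact sets.*

**Proof.** The function (5) has compact level sets and a positive definite Hessian, whose inverse is $\partial X/\partial Q$. This gives the first statement.

For $z=z_\mu(a)$ and $z^*=(X^*,y^*)\in\mathcal Z$ with dual slack $S^*$, equations (2) give

$$\varepsilon\langle z-a,z-z^*\rangle=\langle X-X^*,S-S^*\rangle\le n\mu .$$

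Let $\mu\to0$ and $a\to\bar a$. Then $z$ stays bounded. Each limit point $\bar z$ lies in $\mathcal Z$ by (2), and satisfies $\langle\bar z-\bar a,\bar z-z^*\rangle\le0$ for all $z^*\in\mathcal Z$. Hence $\bar z=\Pi(\bar a)$. ■

*From here to the end of Section 3 the SDP is strictly complementary.* Let $z^\circ=(X^\circ,y^\circ)$ be a strictly complementary solution with slack $S^\circ$. After an orthogonal change of basis, the indices split into sets $B$ and $N$ such that $X^\circ=\operatorname{diag}(U^\circ,0)$ and $S^\circ=\operatorname{diag}(0,V^\circ)$, with $U^\circ,V^\circ\succ0$.

Let $\mathbb H$ be the affine space of all $z=(X,y)$ such that

$$\mathcal A(X)=b,\qquad X=\operatorname{diag}(U,0),\qquad C-\mathcal A^*(y)=\operatorname{diag}(0,V)$$

for some symmetric $U,V$. For $z\in\mathbb H$ put $L(z)=\operatorname{diag}(U,V)$. Complementarity with $z^\circ$ shows that

$$\mathcal Z=\{z\in\mathbb H: L(z)\succeq0\},\qquad L(z^\circ)\succ0 .$$

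Thus an anchor is regular exactly when $\operatorname{rank}L(\Pi(\cdot))$ is constant near it.

Let $\mathbb T$ be the direction space of $\mathbb H$, and let $\mathcal B:\mathbb T\to S^n$ be the linear part of $L$. The auxiliary path is

$$
\pi_t(a)=\operatorname*{argmin}_{z\in\mathbb H,\ L(z)\succ0}\ \tfrac12\|z-a\|^2-t\log\det L(z). \tag{6}
$$

It is the unique $z\in\mathbb H$ with $L(z)\succ0$ and

$$
\langle z-a,w\rangle=t\langle L(z)^{-1},\mathcal B(w)\rangle\qquad\text{for all }w\in\mathbb T. \tag{7}
$$

**Lemma 2.2** *We have $\|\pi_t(a)-\Pi(a)\|^2\le nt$. For $a$ in a compact set and $0<t\le1$, the matrices $L(\pi_t(a))$ and $tL(\pi_t(a))^{-1}$ are bounded.*

**Proof.** For $z=\pi_t(a)$ and $z^*\in\mathcal Z$, taking $w=z^*-z$ in (7) gives

$$0\le t\langle L(z)^{-1},L(z^*)\rangle=nt+\langle z-a,z^*-z\rangle .$$

Take $z^*=\Pi(a)$ and add $\langle\Pi(a)-a,z-\Pi(a)\rangle\ge0$. This gives the first claim, so $z$ is bounded. Taking $z^*=z^\circ$ then bounds $tL(z)^{-1}$. ■

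Next we show that constant rank alone makes this path analytic at $t=0$. The first half of the proof is in the spirit of the theory of identifiable sets [Drusvyatskiy and Lewis, 2014].

**Theorem 2.3** *If $\bar a\in\mathcal R$, then $(a,t)\mapsto\pi_t(a)$ extends real analytically to a neighborhood of $(\bar a,0)$, with $\pi_0=\Pi$.*

**Proof.** Translate so that $\Pi(\bar a)=0$. Then $\mathbb H=\mathbb T$, and $\langle\bar a,z\rangle\le0$ on $\mathcal Z$. Split $L$ into blocks along the range and the kernel of $L(0)$; empty blocks are allowed. Near $0$ we have $L_{11}\succ0$, and we set

$$G=L_{22}-L_{21}L_{11}^{-1}L_{12}.$$

Then $G(z)=\mathcal Gz+O(\|z\|^2)$, where $\mathcal G=L_{22}$ is linear and $\mathcal Gz^\circ\succ0$. For $z$ near $0$, we have $z\in\mathcal Z$ if and only if $G(z)\succeq0$, and $\operatorname{rank}L(z)=\operatorname{rank}L(0)$ if and only if $G(z)=0$.

Let $w\in\mathbb T$ satisfy $\mathcal Gw\succeq0$. For a large constant $M$ and all small $s>0$, the point $x_s=sw+Ms^2z^\circ$ has $G(x_s)\succeq0$. So $x_s\in\mathcal Z$, and therefore $\langle\bar a,w\rangle\le0$.

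Suppose in addition that $\langle\bar a,w\rangle=0$. Put $x_s'=\Pi(x_s+s\bar a)$ and $d_s=x_s'-x_s$. The projection inequality gives

$$\|d_s\|^2\le s\langle\bar a,d_s\rangle\le-s\langle\bar a,x_s\rangle=O(s^3).$$

The vector $s\bar a-d_s$ is normal to $\mathcal Z$ at $x_s'$, and hence so is $\bar a-d_s/s$. Thus $x_s'$ is the projection of $x_s'+\bar a-d_s/s$, which tends to $\bar a$. Since $\bar a$ is regular, for small $s$ we obtain

$$
G(x_s')=0,\qquad x_s'=sw+o(s). \tag{8}
$$

In particular $\mathcal Gw=0$. We have shown that

$$
\langle\bar a,w\rangle=0\ \text{ if }\mathcal Gw=0,\qquad\langle\bar a,w\rangle<0\ \text{ if }0\ne\mathcal Gw\succeq0, \tag{9}
$$

where the first assertion comes from applying $\langle\bar a,w\rangle\le0$ to $\pm w$.

Let $u$ be the orthogonal projection of $z$ onto $\ker\mathcal G$, and $W$ that of $G(z)$ onto $\operatorname{range}\mathcal G$. Then $(u,W)$ is an analytic coordinate system near $0$, in which $G(u,W)=W+O(\|(u,W)\|^2)$.

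By (8), for every $w\in\ker\mathcal G$ the function $G(\cdot,0)$ has zeros of the form $sw+o(s)$. A lowest-order nonzero homogeneous term of its Taylor series would therefore vanish at every such $w$, which is impossible. So $G(u,0)\equiv0$. Consequently

$$\hat G(u,W,t):=G(u,tW)/t$$

extends analytically to $t=0$, with $\hat G(0,W,0)=W$.

Write $f=\frac12\|z-a\|^2$ and $\ell=\log\det L_{11}$ in these coordinates. For $t>0$, the point with coordinates $(u,tW)$ is stationary for (6) if and only if

$$
\begin{aligned}
f_u(u,tW)-t\,\ell_u(u,tW)-t\,\partial_u\log\det\hat G&=0,\\
f_W(u,tW)-t\,\ell_W(u,tW)-\partial_W\log\det\hat G&=0 .
\end{aligned}\tag{10}
$$

Set $(a,t,u)=(\bar a,0,0)$. The first equation holds by (9). The second says that $W$ is stationary for

$$\phi(W)=\langle f_W(0,0),W\rangle-\log\det W,\qquad W\in\operatorname{range}\mathcal G,\quad W\succ0 .$$

This domain contains $\mathcal Gz^\circ$. The linear term equals $-\langle\bar a,w\rangle$ at $W=\mathcal Gw$, so by (9) it is positive for nonzero $W\succeq0$. Hence $\phi$ has a minimizer $\bar W$.

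At this solution the Jacobian of (10) in $(u,W)$ is block triangular, with diagonal blocks $f_{uu}(0,0)$ and $\phi''(\bar W)$. The second block is positive definite. So is the first, because $z(u,0)\in\mathcal Z$ gives

$$f(u,0)-f(0,0)\ge\tfrac12\|z(u,0)\|^2\ge\tfrac12\|u\|^2 .$$

The implicit function theorem now yields an analytic solution $(u,W)(a,t)$ of (10). For $t>0$, the point $z(u,tW)$ has $L\succ0$ and is stationary, so it is $\pi_t(a)$. At $t=0$ it is $\Pi(a)$, by Lemma 2.2. ■

## 3 Convergence of the derivatives

We shall bound $z_\mu-\pi_t$ for complex anchors and apply Cauchy's estimates. All real spaces and real affine maps are extended to complex scalars. Matrices then become complex symmetric, and $\langle\cdot,\cdot\rangle$ becomes the Hermitian inner product.

We begin with a technical lemma that applies to both paths. It is a complex version of the usual local-norm estimates for the barrier $-\log\det$ [Nesterov and Nemirovskii, 1994].

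In the lemma, $L$ is any real affine map from an affine Euclidean space to $S^n$, with linear part $\mathcal B$, and

$$\Phi(z)=\Psi(z)-t\,\mathcal B^*(L(z)^{-1}).$$

Here $\Psi$ is a real affine map into the direction space, whose linear part is the identity plus a skew-adjoint map. Given a real $P\succ0$, put

$$
|w|^2=\frac{\|w\|^2}{t}+\|P^{-1/2}\mathcal B(w)P^{-1/2}\|^2,\qquad \rho(z)=\|P^{-1/2}L(z)P^{-1/2}-I\|,
$$

and let $\mathcal D$ be the set of complex $z$ with $\rho(z)<1/8$. The dual norm satisfies

$$
|g|_*\le\sqrt t\,\|g\|,\qquad|\mathcal B^*(M)|_*\le\|P^{1/2}MP^{1/2}\|. \tag{11}
$$

**Lemma 3.1** *(a) For $z,z'\in\mathcal D$ we have $t|z-z'|\le2|\Phi(z)-\Phi(z')|_*$. The set $\Phi(\mathcal D)$ is open, and $\Phi|_{\mathcal D}$ has a holomorphic inverse that maps real points to real points.*

*(b) If $\rho(\hat z)\le1/16$ and $|g-\Phi(\hat z)|_*<t/32$, then $g\in\Phi(\mathcal D)$.*

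**Proof.** Let $Z=P^{-1/2}L(z)P^{-1/2}$, define $Z'$ likewise, and put $\Delta=Z-Z'$. Both $Z^{-1}$ and $Z'^{-1}$ are within $1/7$ of $I$, so $\|Z^{-1}\Delta Z'^{-1}-\Delta\|\le\frac{15}{49}\|\Delta\|$. Hence

$$
\operatorname{Re}\langle\Phi(z)-\Phi(z'),z-z'\rangle=\|z-z'\|^2+t\operatorname{Re}\langle Z^{-1}\Delta Z'^{-1},\Delta\rangle\ge\tfrac t2|z-z'|^2 .
$$

This proves the inequality, so $\Phi$ is injective on $\mathcal D$ with nonsingular derivative. Since $\Phi$ commutes with complex conjugation, (a) follows.

For (b), consider the segment from $\Phi(\hat z)$ to $g$. By (a), its preimage in $\mathcal D$ lies in a closed $|\cdot|$-ball about $\hat z$ of radius less than $1/16$. That ball is a compact subset of $\mathcal D$. So the part of the segment lying in $\Phi(\mathcal D)$ is nonempty, relatively open and closed, and is therefore the whole segment. ■

From now on let

$$\eta=\sqrt\varepsilon/t .$$

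For $\varepsilon=\mu^p$ we have $\eta=\mu^{(3p-2)/2}$, so $\eta\to0$ exactly when $p>2/3$. The following comparison holds at all anchors, regular or not.

**Theorem 3.2** *Let the SDP be strictly complementary and let the schedule satisfy $\eta\to0$. For every compact set $K$ of anchors and every $k\ge0$,*

$$\max_K\|D^k(z_\mu-\pi_t)\|=O\big(\varepsilon\,t^{-(k+3)/2}\big).$$

**Proof.** Fix $a_0\in K$ and let $a=(Q,q)$ be complex with $\|a-a_0\|<\sqrt t/40$. We take $\mu$ small. All constants below are independent of $a_0$, $a$ and $\mu$.

*Step 1: extending $\pi_t$.* Condition (7) reads $\Phi(z)=\operatorname{pr}_{\mathbb T}a$, with $\Psi=\operatorname{pr}_{\mathbb T}$ the orthogonal projection onto $\mathbb T$. Apply Lemma 3.1 with

$$\hat z=\pi_t(a_0),\qquad P=P_0:=L(\pi_t(a_0))=\operatorname{diag}(U_0,V_0).$$

By (11), $\pi_t$ extends holomorphically to our ball, still satisfies (7), and $|\pi_t(a)-\pi_t(a_0)|\le1/20$.

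Write $\pi_t(a)=(\tilde X,\tilde y)$ and $L(\pi_t(a))=\operatorname{diag}(U,V)$. Put $\bar U=U_0^{-1/2}UU_0^{-1/2}$ and $\bar V=V_0^{-1/2}VV_0^{-1/2}$. Then

$$
\|\operatorname{diag}(\bar U,\bar V)-I\|\le\tfrac1{20},\qquad\|\operatorname{diag}(\bar U,\bar V^{-1})-I\|\le\tfrac1{19}. \tag{12}
$$

By Lemma 2.2, $\pi_t(a)$, $tU^{-1}$ and $tV^{-1}$ are $O(1)$.

*Step 2: a first estimate for $z_\mu$.* The primal part of (7) says that $U-Q_{BB}-tU^{-1}$ lies in the range of $y\mapsto\mathcal A^*(y)_{BB}$. The dual part says that $\tilde y-q+\mathcal A(\operatorname{diag}(0,tV^{-1}))$ is the image under $\mathcal A$ of a matrix with zero $NN$ block. These two linear maps are fixed, so there are $y_1=O(1)$ and $X_1=O(1)$ with

$$
\mathcal A^*(y_1)_{BB}=U-Q_{BB}-tU^{-1},\qquad\mathcal A(X_1)=q-\tilde y,\qquad(X_1)_{NN}=tV^{-1}.
$$

Now put $\hat z=(\hat X,\hat y)=\pi_t(a)+\varepsilon(X_1,y_1)$. Substitution in (4) gives

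$$
F(\hat z)-a=\varepsilon(X_1,y_1)+(\hat T-t\hat X^{-1},\,0),\qquad\hat T:=\tilde X-Q-\mathcal A^*(y_1)+\varepsilon^{-1}\operatorname{diag}(0,V).
$$

Let $Y=\operatorname{diag}(U,\mu V^{-1})$ and $Y_0=\operatorname{diag}(U_0,\mu V_0^{-1})$. By construction,

$$
\hat X-Y=\varepsilon\begin{pmatrix}O(1)&O(1)\\O(1)&0\end{pmatrix},\qquad\hat T-tY^{-1}=\begin{pmatrix}0&O(1)\\O(1)&O(1)\end{pmatrix}.
$$

Lemma 2.2 gives

$$
Y_0^{1/2}=\operatorname{diag}\big(O(1),O(\sqrt\varepsilon)\big),\qquad Y_0^{-1/2}=\operatorname{diag}\big(O(t^{-1/2}),O(\mu^{-1/2})\big). \tag{13}
$$

Since $\mu=\varepsilon t$ and $\sqrt\varepsilon=t\eta$, it follows that

$$
Y_0^{-1/2}(\hat X-Y)Y_0^{-1/2}=O(\eta),\qquad Y_0^{1/2}(\hat T-tY^{-1})Y_0^{1/2}=O(t\eta).
$$

By (12), the first estimate also gives $Y_0^{1/2}(\hat X^{-1}-Y^{-1})Y_0^{1/2}=O(\eta)$.

Apply Lemma 3.1 to $\Phi=F$, with the affine map $(X,y)\mapsto X$ and $P=Y_0$. We have $\rho(\hat z)\le1/19+O(\eta)$, and (11) gives $|F(\hat z)-a|_*=O(t\eta)$. Hence $z_\mu$ extends holomorphically to our ball, and $z=(X,y)=z_\mu(a)$ satisfies $|z-\hat z|=O(\eta)$. In particular $z=O(1)$, and

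$$
\bar X:=Y_0^{-1/2}XY_0^{-1/2}=\operatorname{diag}(\bar U,\bar V^{-1})+O(\eta). \tag{14}
$$

*Step 3: improving $\eta$ to $\eta^2$.* By (14), the off-diagonal blocks of $\bar X$ and $\bar X^{-1}$ are $O(\eta)$. The diagonal blocks of $\bar X\bar X^{-1}=I$ therefore give

$$
\bar X_{BB}(\bar X^{-1})_{BB}=I+O(\eta^2),\qquad\bar X_{NN}(\bar X^{-1})_{NN}=I+O(\eta^2). \tag{15}
$$

Let $S=\mu X^{-1}$. From (13) and (14),

$$X_{BN},\,S_{BN}=O(\sqrt\varepsilon\,\eta)=O(t\eta^2),\qquad X_{NN},\,S_{BB}=O(\varepsilon).$$

Since $\varepsilon\le t\eta^2$, the linear equations in (2) show that $z$ violates the equations defining $\mathbb H$ by $O(t\eta^2)$. Its orthogonal projection $z'$ onto $\mathbb H$ thus satisfies

$$z'-z=O(t\eta^2),\qquad L(z')=\operatorname{diag}(X_{BB},S_{NN})+O(t\eta^2).$$

As $P_0^{-1}=O(1/t)$, we get

$$P_0^{-1/2}L(z')P_0^{-1/2}=\operatorname{diag}\big(\bar X_{BB},(\bar X^{-1})_{NN}\big)+O(\eta^2).$$

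By (12) and (14), $z'$ belongs to the domain $\mathcal D$ of Step 1. Inverting with the help of (15) gives

$$
\begin{aligned}
P_0^{1/2}L(z')^{-1}P_0^{1/2}&=\operatorname{diag}\big((\bar X^{-1})_{BB},\bar X_{NN}\big)+O(\eta^2)\\
&=\mu^{-1}P_0^{1/2}\operatorname{diag}(S_{BB},X_{NN})P_0^{1/2}+O(\eta^2).
\end{aligned}\tag{16}
$$

Let $w=(W,v)\in\mathbb T$. Then $\mathcal A(W)=0$, $\langle C,W\rangle=\langle S^\circ,W\rangle=0$, and $\langle b,v\rangle=\langle X^\circ,\mathcal A^*(v)\rangle=0$. Hence (2) gives the exact identity

$$
\varepsilon\langle z-a,w\rangle=\langle S,W\rangle-\langle X,\mathcal A^*(v)\rangle=\langle\operatorname{diag}(S_{BB},X_{NN}),\mathcal B(w)\rangle .
$$

Since $\langle z'-z,w\rangle=0$, this identity and (16) imply, in the norm of Step 1,

$$\langle z'-a,w\rangle-t\langle L(z')^{-1},\mathcal B(w)\rangle=O(t\eta^2)\,|w|.$$

Lemma 3.1(a) now gives $|z'-\pi_t(a)|=O(\eta^2)$. Therefore

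$$\|z_\mu(a)-\pi_t(a)\|=O(\sqrt t\,\eta^2)=O(\varepsilon t^{-3/2})$$

on a complex ball of radius $\sqrt t/40$ about $a_0$. Cauchy's estimates finish the proof. ■

We can now prove the main convergence theorem.

**Theorem 3.3** *Let the SDP be strictly complementary. Then $\Pi$ is real analytic on $\mathcal R$, and (3) holds for every $p\in(2/3,1)$, every $k\ge0$ and every compact $K\subset\mathcal R$. In particular, if $k\ge1$ and $p_k<p<1$, the derivatives of $z_\mu$ up to order $k$ converge to those of $\Pi$ locally uniformly on $\mathcal R$.*

**Proof.** Theorem 2.3 gives the analyticity of $\Pi$ and the bound $D^k(\pi_t-\Pi)=O(t)$ on $K$. Add the bound of Theorem 3.2, and substitute $\varepsilon=\mu^p$ and $t=\mu^{1-p}$. ■

The same two bounds show that the schedule $\varepsilon=\mu\log(1/\mu)$ makes all derivatives converge on $\mathcal R$, with error $O(1/\log(1/\mu))$ on compact subsets.

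The set $\mathcal R$ cannot be enlarged for any strictly complementary program.

**Theorem 3.4** *Let the SDP be strictly complementary and let $\mathcal O$ be open. Suppose that for every $k\ge1$ there is a $p\in(p_k,1)$ for which $z_\mu\to\Pi$ in $C^k$ on compact subsets of $\mathcal O$. Then $\mathcal O\subset\mathcal R$.*

**Proof.** Let $K\subset\mathcal O$ be a closed ball, and let $\kappa(a)=\dim\ker L(\Pi(a))$. Let $g_t(a)$ be the minimum value in (6) minus $\frac12\|\Pi(a)-a\|^2$. Then $\nabla g_t=\Pi-\pi_t$. By the hypothesis and Theorem 3.2, this gradient tends to zero in every $C^k(K)$.

Using $\pi_t(a)\in\mathcal Z$ and the test point $(1-t)\Pi(a)+tz^\circ$, we get

$$
-t\log\det L(\pi_t(a))\le g_t(a)\le O(t)-t\log\det\big((1-t)L(\Pi(a))+tL(z^\circ)\big). \tag{17}
$$

Hence $g_t=O(t\log(1/t))$ uniformly on $K$. The interpolation inequality on a ball [Nirenberg, 1959] states that

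$$\|\nabla g\|_{C^0}\le M_k\|g\|_{C^0}^{1-1/k}\|g\|_{C^k}^{1/k}.$$

So $\omega(t):=\max_K\|\pi_t-\Pi\|$ is $O(t^\alpha)$ for every $\alpha<1$.

By (7), $\omega$ is semialgebraic. Near $0$, such a function either vanishes or is asymptotic to a constant times a rational power of $t$ [Bochnak, Coste and Roy, 1998]. Thus $\omega(t)=O(t)$.

It follows that $\kappa(a)$ eigenvalues of $L(\pi_t(a))$ are $O(t)$. The two bounds in (17) now give, for each fixed $a\in K$,

$$g_t(a)=\kappa(a)\,t\log(1/t)+O(t).$$

But $\nabla g_t=O(t)$ on $K$, so $\kappa$ is constant on $K$. ■

## 4 Sharpness

Our first example has $n=4$ and $m=3$:

$$
\text{minimize }X_{44}\quad\text{subject to}\quad X_{11}+X_{22}=1,\quad2X_{23}=0,\quad X_{33}-X_{44}=0,\quad X\succeq0. \tag{18}
$$

The dual maximizes $y_1$. The dual slack and the anchors $a(h,c)=(Q,q)$ that we use are

$$
C-\mathcal A^*(y)=\begin{pmatrix}-y_1&0&0&0\\0&-y_1&-y_2&0\\0&-y_2&-y_3&0\\0&0&0&1+y_3\end{pmatrix},\quad
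Q=\begin{pmatrix}1&h&c&0\\h&-1&0&0\\c&0&0&0\\0&0&0&0\end{pmatrix},\quad q=\begin{pmatrix}0\\0\\1\end{pmatrix}.
$$

The points $X=\operatorname{diag}(\frac12,\frac12,1,1)$ and $y=(-1,0,-\frac12)$ are strictly feasible. The solution sets are a disc and a segment:

$$S_p=\{\operatorname{diag}(U,0):U\in S^2,\ U\succeq0,\ \operatorname{tr}U=1\},\qquad S_d=\{(0,0,y_3):-1\le y_3\le0\}.$$

The choice $U=I/2$, $y_3=-1/2$ is strictly complementary.

Our second example has $n=5$ and $m=4$. It has the objective and the constraints of (18), together with

$$
X_{55}-2X_{13}=0. \tag{19}
$$

It is strictly feasible: extend the points above by $X_{13}=\frac12$, $X_{55}=1$ and $y_4=-\frac12$. Its solutions are those of (18) padded with zeros, so it is not strictly complementary. We pad the anchors with zeros as well.

In both examples let $\bar a=a(0,1)$. For any anchor near $\bar a$, the eigenvalues of the leading $2\times2$ block of $Q$ differ by more than $1$. So $X_Q$ is the rank-one projector onto the top eigenvector of that block. Also $q_3>0$, so $y_q=0$. Hence $\bar a\in\mathcal R$. Moreover, $\Pi(a(h,c))$ does not depend on $c$, and

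$$
(X_Q)_{12}=\frac{h}{2\sqrt{1+h^2}},\qquad\partial_h(X_Q)_{12}=\frac12\ \text{ at }\bar a. \tag{20}
$$

Let $(X,y)=z_\mu(a(h,c))$ and $T=tX^{-1}$. In both examples, (4) gives

$$
T_{22}-T_{11}=X_{22}-X_{11}+2,\qquad T_{12}=X_{12}-h,\qquad T_{23}=\Lambda X_{23},\qquad\Lambda:=1+2\varepsilon^{-2}. \tag{21}
$$

The function (5) is unchanged when the sign of the fourth, or fifth, basis vector is reversed. By uniqueness of its minimizer, those rows of $X$ vanish off the diagonal. Thus $X_{44}=\mu/S_{44}$. Lemma 2.1 gives $y_3\to0$ and $S_{44}\to1$, so

$$
X_{33}=X_{44}+\varepsilon(1-y_3)=\varepsilon(1+o(1)), \tag{22}
$$

uniformly for bounded $(h,c)$.

Although $X_{13}$ and $X_{33}$ both tend to zero, the correlation

$$r=\frac{X_{13}}{\sqrt{X_{11}X_{33}}}\in(-1,1)$$

need not. The next lemma shows that it controls the derivative.

**Lemma 4.1** *In either example, for any schedule, at the anchor $\bar a$ we have*

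$$
\frac r{1-r^2}=-T_{13}\,\eta\,(1+o(1)),\qquad\frac{r^2}{1-r^2}=-\frac{X_{13}T_{13}}t. \tag{23}
$$

*If $X_{13}T_{13}\to0$, then*

$$
\partial_hX_{12}=\frac{1-r^2}{2-r^2}+o(1). \tag{24}
$$

**Proof.** For $h=0$, the function (5) is also invariant under reversing the second basis vector. So $X_{13}=X_{31}$ are the only off-diagonal entries of $X$ that can be nonzero. Hence

$$T_{13}=-\frac{tX_{13}}{X_{11}X_{33}-X_{13}^2}.$$

Together with $X_{11}\to1$ and (22), this gives (23).

Suppose that $X_{13}T_{13}\to0$. From $X_{11}T_{11}+X_{13}T_{13}=t$ we get $T_{11}\to0$, and then (21) gives $T_{22}\to1$.

Differentiate the entries $(1,2)$ and $(3,2)$ of $XT=tI$ with respect to $h$, writing a dot for $\partial_h$. By (21),

$$
\begin{aligned}
T_{22}\dot X_{12}+X_{11}(\dot X_{12}-1)+\Lambda X_{13}\dot X_{23}&=0,\\
T_{22}\dot X_{23}+X_{13}(\dot X_{12}-1)+\Lambda X_{33}\dot X_{23}&=0 .
\end{aligned}
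$$

Eliminating $\dot X_{23}$ gives

$$\dot X_{12}=\frac{d}{d+T_{22}},\qquad d=X_{11}-\frac{X_{13}^2}{X_{33}+T_{22}/\Lambda}.$$

Since $T_{22}/\Lambda=O(\varepsilon^2)=o(X_{33})$, we have $d=1-r^2+o(1)$. ■

Now we show that the thresholds and rates of Theorem 3.3 cannot be improved.

**Theorem 4.2** *Consider the SDP (18) with $\varepsilon=\mu^p$. Let $K\subset\mathcal R$ be any closed ball of positive radius centered at $\bar a$.*

*(a) At $\bar a$, where $\partial_h(X_Q)_{12}=1/2$, we have*

$$
\lim_{\mu\to0}\partial_hX_{12}=\begin{cases}0,&0<p<2/3,\\(3-\sqrt5)/2,&p=2/3,\\1/2,&2/3<p<1.\end{cases}
$$

*(b) For $2/3<p<1$ and $k\ge0$,*

$$\max_K\|D^k(z_\mu-\Pi)\|=\Theta\big(\mu^{1-p}+\mu^{((k+5)p-k-3)/2}\big).$$

*Consequently, for $k\ge1$, we have $z_\mu\to\Pi$ in $C^k(K)$ if and only if $p>p_k$.*

**Proof.** In this example, (4) also gives $T_{13}=X_{13}-c$.

(a) At $\bar a$ we have $X_{13}\to0$ and $T_{13}\to-1$. So (24) holds, and $r/(1-r^2)=\eta(1+o(1))$. In the three cases, $\eta\to\infty$, $\eta=1$ and $\eta\to0$. Accordingly $r$ tends to $1$, $(\sqrt5-1)/2$ and $0$. Substituting in (24) gives the three limits.

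(b) The upper bound is Theorem 3.3. Let $E=\max_K\|D^k(z_\mu-\Pi)\|$. We first show that $\varepsilon t^{-(k+3)/2}=O(E)$.

Choose $c_0\in(0,1)$ with $a(0,c_0)$ in the interior of $K$. Consider $c\in[c_0,1]$ and $h=2\sqrt t\,\xi$ with $\xi\in[0,1]$. These anchors lie in $K$ for small $\mu$, and the estimates below are uniform in $(c,\xi)$. The entries $(1,3)$ and $(2,3)$ of $TX=tI$ are

$$
T_{11}X_{13}+T_{12}X_{23}+(X_{13}-c)X_{33}=0,\qquad T_{12}X_{13}+(T_{22}+\Lambda X_{33})X_{23}=0 .
$$

Eliminate $X_{23}$. Using (22), $T_{12}=O(1)$ and $T_{22}>0$, we obtain

$$
X_{13}=\frac{cX_{33}}{T_{11}+X_{33}-T_{12}^2/(T_{22}+\Lambda X_{33})}=\frac{c\,\varepsilon(1+o(1))}{T_{11}+O(\varepsilon)}. \tag{25}
$$

Since $T_{11}\ge t/X_{11}$ and $\varepsilon=o(t^2)$, this gives $X_{13}=O(\varepsilon/t)=o(t)$.

By (3) with $k=0$, the error $z_\mu-\Pi$ is $O(t+\sqrt t\,\eta^2)=o(\sqrt t)$. Hence (20) and (21) give

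$$X_{12}=\sqrt t\,(\xi+o(1)),\qquad T_{12}=-\sqrt t\,(\xi+o(1)).$$

The identity $T_{11}X_{11}+T_{12}X_{12}+T_{13}X_{13}=t$ now yields $T_{11}=t(1+\xi^2+o(1))$. Define

$$\psi(h)=\int_{c_0}^1X_{13}(h,c)\,dc .$$

By (25),

$$\psi(2\sqrt t\,\xi)=\frac\varepsilon t\left(\frac{1-c_0^2}{2(1+\xi^2)}+o(1)\right).$$

The function $1/(1+\xi^2)$ is not a polynomial on $[0,1]$. It therefore has a nonzero divided difference of order $k+1$ at some fixed nodes in $[0,1]$. By the mean value theorem for divided differences, there is a constant $\gamma>0$ such that, for each small $\mu$, some $h\in[0,2\sqrt t]$ satisfies

$$|\psi^{(k+1)}(h)|\ge\gamma\,\frac\varepsilon t\,t^{-(k+1)/2}=\gamma\,\varepsilon\,t^{-(k+3)/2}.$$

On the other hand, $\partial X/\partial Q$ is self-adjoint, so $\partial_hX_{13}=\partial_cX_{12}$. Thus

$$\psi'(h)=X_{12}(h,1)-X_{12}(h,c_0).$$

As $\Pi$ does not depend on $c$, the number $\psi^{(k+1)}(h)$ is the difference of two values of $\partial_h^k(X_{12}-(X_Q)_{12})$ on $K$. Hence $\varepsilon t^{-(k+3)/2}=O(E)$.

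It remains to show that $t=O(E)$. The bound just proved and Theorem 3.2 give

$$\max_K\|D^k(\pi_t-\Pi)\|=O(E).$$

The $y_3$ component of $\pi_t$ minimizes $\frac12(y_3-q_3)^2-t\log(-y_3)-t\log(1+y_3)$. For $q_3$ near $1$ it equals $-t/q_3+O(t^2)$, while that of $\Pi$ is zero. By Theorem 2.3 this expansion may be differentiated in $q_3$. Its $k$-th derivative at $q_3=1$ has absolute value $k!\,t+O(t^2)$. So $t=O(E)$, which proves (b).

The last assertion follows from (a) for $p\le2/3$, and from (b) for $p>2/3$. ■

Finally we show that strict complementarity cannot be dropped from Theorem 3.3. The barrier term of the vanishing entry $X_{55}$ keeps $r$ away from zero. A similar mechanism moves the limit of the ordinary central path away from the analytic center in [Halická, de Klerk and Roos, 2002].

**Theorem 4.3** *Consider the SDP (18)–(19) at the regular anchor $\bar a$. For every schedule, and in particular for every $p\in(0,1)$,*

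$$\limsup_{\mu\to0}\partial_hX_{12}\le\frac25<\frac12=\partial_h(X_Q)_{12}.$$

*If $\varepsilon=\mu^p$ with $2/3<p<1$, the limit exists and equals $2/5$.*

**Proof.** Equation (4) now gives

$$T_{13}=X_{13}-1+\frac{y_4}\varepsilon,\qquad\frac t{X_{55}}=X_{55}-\frac{y_4}\varepsilon,\qquad X_{55}=2X_{13}-\varepsilon y_4 .$$

By Lemma 2.1, $X_{13}$, $X_{55}$ and $y_4$ tend to zero. Hence

$$
-T_{13}=1+o(1)+\frac t{X_{55}}. \tag{26}
$$

By (23), $r/(1-r^2)\ge\eta/2$ for small $\mu$, so $r\ge\min\{1/2,\,3\eta/8\}$. Therefore

$$\frac{X_{13}}\varepsilon=(1+o(1))\frac r{\sqrt\varepsilon}\ge(1+o(1))\min\Big\{\frac1{2\sqrt\varepsilon},\frac3{8t}\Big\}\longrightarrow\infty .$$

Since $X_{55}=2X_{13}+o(\varepsilon)$, it follows that $X_{13}/X_{55}\to1/2$. Multiplying (26) by $X_{13}$ gives

$$-X_{13}T_{13}=(1+o(1))X_{13}+\big(\tfrac12+o(1)\big)t\longrightarrow0 .$$

So (24) applies, and the second identity in (23) becomes

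$$\frac{r^2}{1-r^2}=(1+o(1))\,r\eta+\frac12+o(1).$$

Hence $\liminf r^2\ge1/3$, and $r^2\to1/3$ when $\eta\to0$. The function $(1-r^2)/(2-r^2)$ decreases in $r^2$ and equals $2/5$ at $r^2=1/3$. Both claims now follow from (24). ■
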